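\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[mathscr]{eucal}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\oB}{\overline{\mathcal B}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{{\mathcal D}}{\longrightarrow}}
\newcommand{\ase}{\stackrel{{\mathrm{a.s.}}}{=}}
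\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{claim}[Lem]{Claim.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}

\begin{document}

\begin{center}
{\bfseries\Large Limit laws, domains of attraction and an exact law of the iterated logarithm for deviation means}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 60F05, 60F15, 60G51, 26E60, 62F12.}
\footnote{\textit{Key words and phrases\/}: deviation mean, M-estimator, domain of attraction, subordinator, law of the iterated logarithm.}}

\begin{abstract}
We determine all nondegenerate limit laws of deviation means of i.i.d.\ random variables, together with their domains of attraction, assuming only that the deviation evaluated at the population mean is attracted to the normal law. Neither smoothness nor integrability at any other point is required. The limit laws form an infinite-dimensional family, described by the probabilities that a Brownian motion exceeds an independent subordinator. Under a local second moment condition only Smirnov's four classes remain, as found by Ferger (2025). If the deviation has finite variance at the population mean, we also prove a law of the iterated logarithm without any further hypothesis, and we find the almost sure upper limit for every regularly varying normalization. In this case the central limit theorem implies the law of the iterated logarithm. These results sharpen the corresponding theorems of Barczy and P\'ales.
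\end{abstract}

\section{Introduction}

Many classical means, among them the quasi-arithmetic and the Bajraktarevi\'c means, are roots of a monotone equation. Dar\'oczy \cite{Dar} took this property as a definition and arrived at the class of deviation means. In statistics such roots are called $\psi$-estimators, and they belong to the M-estimators of Huber \cite{Hub}. Central limit theorems were proved for quasi-arithmetic means by de Carvalho \cite{Car}, for Bajraktarevi\'c means by Barczy and Burai \cite{BarBur}, and for deviation means by Barczy and P\'ales \cite{BarPal}. We ask what happens to the last result when every hypothesis about the deviation away from a single point is removed.

We write $\NN$ for the positive integers, $\Phi$ for the standard normal distribution function, $\delta_c$ for the unit mass at $c$ and $\Leb$ for Lebesgue measure. The symbols $\distr$ and $\ase$ mean convergence in distribution and almost sure equality. A positive sequence $(a_n)$ is \emph{regularly varying with index $\beta$} if $a_{m_k}/a_{n_k}\to u^\beta$ whenever $n_k\to\infty$ and $m_k/n_k\to u\in(0,\infty)$. By the uniform convergence theorem, this agrees with the usual definition \cite[Section 1.9]{BGT}.

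\begin{Def}[Deviation and deviation mean]
A deviation on an interval $I\subset\RR$ with nonempty interior is a function $D:I^2\to\RR$ which vanishes on the diagonal and is continuous and strictly decreasing in its second variable. For $x_1,\ldots,x_n\in I$, the deviation mean $\mathscr{M}^D_n(x_1,\ldots,x_n)$ is the only zero of $I\ni t\mapsto\sum_{i=1}^nD(x_i,t)$.
\end{Def}

Throughout, $D$ is a deviation which is Borel measurable in its first variable, $(\xi_n)_{n\in\NN}$ are independent and identically distributed (i.i.d.) with values in $I$, and $\mu_n:=\mathscr{M}^D_n(\xi_1,\ldots,\xi_n)$. For $t\in I$,
\begin{equation}\label{switch}
 \sign(\mu_n-t)=\sign\Big(\sum_{i=1}^nD(\xi_i,t)\Big).
\end{equation}
In particular, $\mu_n$ is a random variable. Our starting point is the following result \cite[Theorems 4.1 and 5.1]{BarPal}.

\begin{Thm}[Barczy and P\'ales]\label{Thm_BP}
Let $t_0$ be an interior point of $I$, and suppose that
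\begin{enumerate}[(i)]\itemsep=-2pt
\item $\EE(D(\xi_1,t_0))=0$ and $\sigma^2:=\EE(D(\xi_1,t_0)^2)\in(0,\infty)$;
\item $\EE|D(\xi_1,t)|<\infty$ for $t$ near $t_0$;
\item $\partial_2D(x,t_0)$ exists for all $x\in I$, and $\kappa:=\EE(-\partial_2D(\xi_1,t_0))\in(0,\infty)$;
\item there are $\alpha\geq0$, a Borel function $H\geq 0$ and a function $h\geq0$ such that
\[
 \big|D(x,t_0+s)-D(x,t_0)-s\,\partial_2D(x,t_0)\big|\leq |s|H(x)h(|s|)
\]
for all $x\in I$ and all $s\neq0$ in a neighbourhood of $0$, where $h(s)\to0$ and $h(s)=O(s^\alpha)$ as $s\downarrow0$, and $\EE(H(\xi_1)^q)<\infty$ for $q=\frac2{2+\alpha}$.
\end{enumerate}
Then $\sqrt n(\mu_n-t_0)\distr\cN(0,\sigma^2/\kappa^2)$. If $\alpha=0$, or if $\EE(H(\xi_1)^q)<\infty$ for some $q>\frac2{2+\alpha}$, then also
\begin{equation}\label{classicalLIL}
 \limsup_{n\to\infty}\frac{\pm(\mu_n-t_0)}{\sqrt{2n^{-1}\ln\ln n}}\ase\frac\sigma\kappa .
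\end{equation}
\end{Thm}

It is known that smoothness of $D$ can be exchanged for smoothness of $t\mapsto\EE(D(\xi_1,t))$ when further moments are available; see Huber \cite{Hub}, Niemiro \cite{Nie}, and Hjort and Pollard \cite{HjoPol}. The most complete result of this kind that we know, and the closest to our work, is due to Ferger \cite[Theorem 1]{Fer}. It concerns minimizers of convex U-processes, and for deviation means it reads as follows.

\begin{Thm}[Ferger (2025)]\label{Thm_Ferger}
Let $I=\RR$, let $g(t):=\EE(D(\xi_1,t))$ be finite for all $t$, assume (i) of Theorem \ref{Thm_BP}, and suppose that $\EE(D(\xi_1,t)^2)<\infty$ for $t$ near $t_0$. Let $a_n\to\infty$. Then $a_n(\mu_n-t_0)\distr Z$ if and only if $\Phi(-\sqrt n\,g(t_0+y/a_n)/\sigma)\to\PP(Z\leq y)$ at all continuity points $y$ of the limit. A nondegenerate $Z$ either has the law $\frac12(\delta_{c_+}+\delta_{-c_-})$ with $c_\pm\geq0$, or satisfies $\PP(\pm Z>y)=\Phi(-d_\pm y^\alpha)$, $y>0$, with $\alpha>0$ and $d_\pm\in(0,\infty]$.
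\end{Thm}

These laws make up the four classes found by Smirnov \cite{Smi} for sample quantiles. Laws of the iterated logarithm for M-estimators were proved by Boos and Serfling \cite{BooSer}, Arcones \cite{Arc94}, and He and Wang \cite{HeWan}; a nonasymptotic upper bound is due to Schreuder et al.\ \cite{SBD}. These results give sufficient conditions, which restrict the behaviour of the score near $t_0$.

We keep only assumption (i) of Theorem \ref{Thm_BP}, and for weak convergence we allow infinite variance within the domain of attraction of the normal law. There are two main results.
\begin{itemize}
\item Theorem \ref{Thm_main} lists all nondegenerate limit laws of $a_n(\mu_n-t_0)$ and gives a necessary and sufficient condition for convergence to each of them. Smirnov's classes are no longer exhaustive: the list is infinite-dimensional and contains, for instance, the Laplace distribution. Every law in it occurs for a deviation having all moments of order less than $2$. Thus the exponent $2$ in the local moment condition of Theorem \ref{Thm_Ferger} cannot be lowered.
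\item Theorem \ref{Thm_LIL} is an exact law of the iterated logarithm under assumption (i) alone. It contains a necessary and sufficient condition for \eqref{classicalLIL}. It also shows that every nondegenerate weak limit comes with a law of the iterated logarithm whose constant is determined by the limit law. In particular, the extra moment assumed for \eqref{classicalLIL} in Theorem \ref{Thm_BP} is not needed.
\end{itemize}
We do not treat the U-processes and discontinuous scores of \cite{Fer}. Nor do we treat scores attracted to non-Gaussian stable laws, for which see Arcones \cite{Arc00}.

Section \ref{sec_laws} introduces the limit laws. Sections \ref{sec_main}, \ref{sec_CLT} and \ref{sec_LIL} contain the limit theorems, Section \ref{sec_ex} contains examples, and auxiliary results are collected in an appendix. The use of \eqref{switch} goes back to Huber, and the comparison of proportional sample sizes follows Smirnov and Ferger. In our setting the sum in \eqref{switch} behaves like a Brownian motion minus an independent subordinator, and only the sign of this difference is visible in $\mu_n$. We recover the normalization from the tail of the limit law, and then the subordinator from a fluctuation identity. For the law of the iterated logarithm we borrow three ideas from the theory of sums. Lower tails of positive sums are measured by Laplace exponents, as in Jain and Pruitt \cite{JaiPru}; the Berry--Esseen theorem is applied after truncation, as in Heyde \cite{Hey}; and the upper limit is expressed by a series test, as in Einmahl and Li \cite{EinLi}.

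\section{Laplace exponents and the family of limit laws}\label{sec_laws}

Fix $t_0\in I$ and put $X_i:=D(\xi_i,t_0)$, $i\in\NN$.

\begin{Def}
We say that condition {\rm(G)} holds if $\EE(X_1)=0$ and there are constants $\sigma_n>0$ with $\sigma_n^{-1}\sum_{i=1}^nX_i\distr\cN(0,1)$.
\end{Def}

Assumption (i) of Theorem \ref{Thm_BP} implies (G), and in that case we always take $\sigma_n=\sigma\sqrt n$. Under (G) the variable $X_1$ takes both signs. It has the sign of $\xi_1-t_0$, so $t_0$ is an interior point of $I$.

Put $Y_i(s):=|D(\xi_i,t_0+s)-X_i|$ if $t_0+s\in I$, and $Y_i(s):=\infty$ otherwise. On each side of $0$, this is nondecreasing in $|s|$. Let
\[
 \varphi_s(\lambda):=\EE\big(1-\ee^{-\lambda Y_1(s)}\big),\qquad s\in\RR,\ \lambda>0 .
\]
For $s\neq0$, \eqref{switch} gives
\begin{equation}\label{basic}
 \big\{\sign(s)(\mu_n-t_0)>|s|\big\}=\Big\{\sum_{i=1}^n\big(\sign(s)X_i-Y_i(s)\big)>0\Big\}.
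\end{equation}
The probability of this event is denoted by $\pi_n(s)$. By \eqref{basic}, arguments for $s>0$ carry over to $s<0$ on replacing $X_i$ by $-X_i$. We use this symmetry freely.

\begin{Def}
Let $\cB$ be the set of Bernstein functions, that is, of the functions
\[
 \psi(\lambda)=d\lambda+\lambda\int_0^\infty\ee^{-\lambda x}\nu(x)\,\dd x,\qquad\lambda>0,
\]
where $d\geq0$ and $\nu:(0,\infty)\to[0,\infty)$ is nonincreasing, right-continuous and integrable near $0$. We call $(d,\nu)$ the pair of $\psi$. Let $\oB$ consist of $\cB$ and the constant function $\infty$.

For $\psi\in\oB$, let $L$ be a $[0,\infty]$-valued subordinator with $\EE(\ee^{-\lambda L_u})=\ee^{-u\psi(\lambda)}$, $u>0$, and let $W$ be an independent standard Brownian motion. For $u>0$, put
\[
 p_\psi(u):=\PP(W_u>L_u),\qquad
 \Lambda(\psi):=\sup_{\lambda>0}\Big(\psi(\lambda)-\frac{\lambda^2}2\Big),\qquad
 T_u\psi(\lambda):=u\,\psi\Big(\frac\lambda{\sqrt u}\Big).
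\]
\end{Def}

Here $L$ jumps to $\infty$ at rate $\nu(\infty)$. The function $\varphi_s$ belongs to $\cB$, with $d=0$ and $\nu(x)=\PP(Y_1(s)>x)$. If $\psi$ has the pair $(d,\nu)$, then $T_u\psi$ has the pair $(d\sqrt u,\,u\nu(\sqrt u\,\cdot))$. Brownian scaling and a change of variable give
\begin{equation}\label{scaling}
 p_{T_u\psi}(v)=p_\psi(uv),\qquad \Lambda(T_u\psi)=u\Lambda(\psi).
\end{equation}
We give $\oB$ the metrizable topology of convergence at the positive rationals. By monotonicity, a sequence converges in it if and only if it converges pointwise, and convergence to a finite limit is locally uniform on $(0,\infty)$.

\begin{Lem}\label{Lem_B}
\begin{enumerate}[(i)]\itemsep=-2pt
\item $\oB$ is compact, and the maps $\Lambda:\oB\to[0,\infty]$ and $(\psi,u)\mapsto p_\psi(u)\in[0,\frac12]$ are continuous.
\item For every $u>0$,
\[
 \psi=0\Leftrightarrow\Lambda(\psi)=0\Leftrightarrow p_\psi(u)=\tfrac12,\qquad
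 \psi=\infty\Leftrightarrow\Lambda(\psi)=\infty\Leftrightarrow p_\psi(u)=0.
\]
Moreover, $p_\psi(0+)=\frac12$ for $\psi\in\cB$.
\item For every $\vare>0$ there is $c_\vare>0$ such that
\[
 c_\vare\,\ee^{-(1+\vare)u\Lambda(\psi)}\leq p_\psi(u)\leq\ee^{-u\Lambda(\psi)},\qquad\psi\in\oB,\ u>0 .
\]
\item The function $p_\psi$ determines $\psi$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
(i). Every $\psi\in\cB$ is nonnegative, nondecreasing and concave, so
\begin{equation}\label{concave}
 \min(1,\lambda)\psi(1)\leq\psi(\lambda)\leq\max(1,\lambda)\psi(1).
\end{equation}
By Helly's theorem, every sequence in $\oB$ therefore has a subsequence converging to $\infty$ or to a finite function. Finite pointwise limits of Bernstein functions are Bernstein functions \cite[Chapter 3]{SSV}. This proves compactness.

As a supremum of continuous maps, $\Lambda$ is lower semicontinuous. Let $\psi_k\to\psi\in\cB$ and $\delta>0$. On $(0,\delta]$ we have $\psi_k(\lambda)-\lambda^2/2\leq\psi_k(\delta)\to\psi(\delta)\leq\Lambda(\psi)+\delta^2/2$. By \eqref{concave}, there is $M$ such that $\psi_k(\lambda)-\lambda^2/2\leq0$ for $\lambda\geq M$ and large $k$. On $[\delta,M]$ the convergence is uniform. Hence $\limsup\Lambda(\psi_k)\leq\Lambda(\psi)$.

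The moments of $\ee^{-L_u}$ are continuous in $(\psi,u)$. Hence so is the law of $L_u$ on $[0,\infty]$, and so is $p_\psi(u)=\EE(\Phi(-L_u/\sqrt u))$.

(ii). The equivalences follow from the last formula and \eqref{concave}. For $u\leq1$ we have $T_u\psi(1)\leq\sqrt u\,\psi(1)$, so $p_\psi(u)=p_{T_u\psi}(1)\to\frac12$ as $u\downarrow0$.

(iii). The upper bound follows from $p_\psi(u)\leq\EE(\ee^{\lambda(W_u-L_u)})=\ee^{u(\lambda^2/2-\psi(\lambda))}$. By (ii) and \eqref{scaling}, it suffices to prove the lower bound on the compact set $\cB_1:=\{\psi:\Lambda(\psi)=1\}$.

Write $\psi\in\cB_1$ as $k+\psi_0$, where $k:=\nu(\infty)$. Then $p_\psi(u)=\ee^{-ku}p_{\psi_0}(u)$ and $1=k+\Lambda(\psi_0)$. The subordinator of $\psi_0$ is finite, so Theorem \ref{Thm_Cramer} gives $m^{-1}\ln p_\psi(m)\to-1$ as $\NN\ni m\to\infty$. Thus the open sets $\{\psi:p_\psi(m)>\ee^{-(1+\vare)m}\}$, $m\in\NN$, cover $\cB_1$. By compactness, those with $m\leq M$ suffice for some $M$.

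Let $c_\vare>0$ be the minimum of $\psi\mapsto p_\psi(1)$ on the compact set $\{\Lambda\leq M\}$. Given $\psi\in\cB_1$, take $m\leq M$ as above, and write $u=lm+v$ with an integer $l\geq0$ and $0<v\leq m$. Independence of increments and \eqref{scaling} yield
$p_\psi(u)\geq p_\psi(m)^lp_\psi(v)\geq c_\vare\ee^{-(1+\vare)u}$.

(iv). By (ii) we may assume that $\psi\in\cB$. For $q>0$, let $\rho(q)$ be the unique positive root of $\lambda^2/2-\psi(\lambda)=q$. Write $\psi=k+\psi_0$ as above. Applying Theorem \ref{Thm_potential} to $\psi_0$ at the point $q+k$, we get
\[
 \int_0^\infty\ee^{-qu}p_\psi(u)\,\dd u=\frac{\rho'(q)}{\rho(q)},\qquad q>0 .
\]
So $p_\psi$ determines $\rho$ up to a constant factor. The factor is fixed, because \eqref{concave} gives $\rho(q)/\sqrt{2q}\to1$ as $q\to\infty$. Now $\psi(\rho(q))=\rho(q)^2/2-q$ determines $\psi$ on a half-line, and hence everywhere by analyticity.
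\proofend

\begin{Def}\label{Def_laws}
We call $\psi\in\oB$ admissible if either $\psi=\infty$, or $\psi\in\cB\setminus\{0\}$ and $x\mapsto x^2\nu(x)$ is nondecreasing. For $\beta>0$ and admissible $\psi_+,\psi_-$, not both $\infty$, let $\cG(\beta,\psi_+,\psi_-)$ be the law of a random variable $Z$ with
\[
 \PP(Z>y)=p_{\psi_+}(y^{1/\beta}),\qquad \PP(Z<-y)=p_{\psi_-}(y^{1/\beta}),\qquad y>0 .
\]
For $c_+,c_-\geq0$, not both $0$, let $\cT(c_+,c_-):=\frac12(\delta_{c_+}+\delta_{-c_-})$.
\end{Def}

\begin{Rem}\label{Rem_ident}
We check that $\cG(\beta,\psi_+,\psi_-)$ exists and determines its parameters. If $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit rate Poisson process, then $L_1$ has the law of $d+\sum_i\Leb\{x:\nu(x)>\Gamma_i\}$. It is therefore stochastically nondecreasing in $(d,\nu)$. For a finite admissible $\psi$, both components of the pair of $T_u\psi$ are nondecreasing in $u$. So $p_\psi(u)=p_{T_u\psi}(1)$ is nonincreasing, and by Lemma \ref{Lem_B} it goes continuously from $\frac12$ to $0$. This gives existence; there is an atom of mass $\frac12$ at $0$ if one of $\psi_\pm$ is $\infty$.

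On a side where $\psi_\pm$ is finite, Lemma \ref{Lem_B}(iii) gives
\begin{equation}\label{tails}
 -\ln\PP(\pm Z>y)\sim\Lambda(\psi_\pm)\,y^{1/\beta}\qquad\text{as }y\to\infty .
\end{equation}
Thus the law determines $\beta$, and then it determines $\psi_\pm$ by Lemma \ref{Lem_B}(iv).
\proofend
\end{Rem}

\begin{Ex}\label{Ex_laws}
(i). If $\psi(\lambda)=d\lambda$, then $p_\psi(u)=\Phi(-d\sqrt u)$. These exponents and $\psi=\infty$ give Smirnov's first three classes, and the laws $\cT(c_+,c_-)$ form the fourth. In particular, $\cN(0,d^{-2})=\cG(\frac12,\psi,\psi)$.

\noindent(ii). If $\psi$ is a constant $k>0$, then $p_\psi(u)=\frac12\ee^{-ku}$ and $\Lambda(\psi)=k$. So $\cG(1,k,k)$ is a Laplace distribution.

\noindent(iii). For $0<\gamma<1$, the function $\lambda^\gamma$ has $d=0$ and $\nu(x)=x^{-\gamma}/\Gamma(1-\gamma)$. Hence every positive linear combination of the functions $\lambda^\gamma$, $0\leq\gamma\leq1$, is admissible. By Remark \ref{Rem_ident}, distinct combinations give distinct laws.
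\proofend
\end{Ex}

\section{Limit laws and domains of attraction for deviation means}\label{sec_main}

Given a sequence $(a_n)_{n\in\NN}$ of positive numbers, define $\psi_{n,y}\in\cB$ by
\[
 \psi_{n,y}(\lambda):=n\,\varphi_{y/a_n}(\lambda/\sigma_n),\qquad y\neq0,\ \lambda>0 .
\]

\begin{Thm}\label{Thm_main}
Assume {\rm(G)}.
\begin{enumerate}[(a)]\itemsep=-2pt
\item If $a_n(\mu_n-t_0)$ converges in distribution to a nondegenerate law, then this law is of the form $\cG(\beta,\psi_+,\psi_-)$ or $\cT(c_+,c_-)$.
\item We have $a_n(\mu_n-t_0)\distr\cG(\beta,\psi_+,\psi_-)$ if and only if $(a_n)$ is regularly varying with index $\beta$ and, for both signs,
\[
 \lim_{n\to\infty}n\,\varphi_{\pm1/a_n}(\lambda/\sigma_n)=\psi_\pm(\lambda),\qquad\lambda>0 .
\]
In this case $\psi_{n,\pm y}\to T_{y^{1/\beta}}\psi_\pm$ for every $y>0$.
\item We have $a_n(\mu_n-t_0)\distr\cT(c_+,c_-)$ if and only if $\psi_{n,y}(1)\to0$ for $y\in(-c_-,c_+)\setminus\{0\}$ and $\psi_{n,y}(1)\to\infty$ for $y\notin[-c_-,c_+]$.
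\end{enumerate}
Conversely, every law in (a) is the limit for some $D$, $\xi_1$ and $(a_n)$ such that {\rm(G)} holds.
\end{Thm}

\noindent{\bf Proof.}
The last assertion is Claim \ref{Cla_real}. By Lemma \ref{Lem_approx}, if $n_k\to\infty$, $m_k/n_k\to u\in(0,\infty)$ and $\psi_{n_k,y}\to\psi$, then
\begin{equation}\label{transfer}
 \PP\Big(\sign(y)\,a_{m_k}(\mu_{m_k}-t_0)>|y|\,\frac{a_{m_k}}{a_{n_k}}\Big)=\pi_{m_k}\Big(\frac y{a_{n_k}}\Big)\to p_\psi(u).
\end{equation}

In Steps 1--3 we assume that $a_n(\mu_n-t_0)\distr Z$ with $Z$ nondegenerate. By \eqref{transfer} with $m_k=n_k$ and the compactness of $\oB$, we have $\PP(\pm Z>y)\leq\frac12$ for $y>0$. If both tails take only the values $0$ and $\frac12$, then $Z$ has a law $\cT(c_+,c_-)$. Otherwise, by symmetry and right-continuity, we may assume that $F(y):=\PP(Z>y)$ has a continuity point $y_0>0$ with
\[
 0<F(y_0)<\tfrac12 .
\]

\emph{Step 1: regular variation of $(a_n)$.}
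Let $n_k\to\infty$, $m_k/n_k\to u\in(1,\infty)$ and $a_{m_k}/a_{n_k}\to c\in[0,\infty]$. Choose a countable dense set $C\subset(0,\infty)$ such that, for each $y\in C$, the function $F$ is continuous at $y$ and, if $0<c<\infty$, also at $cy$. Passing to a subsequence, we may assume that $\psi_{n_k,y}\to\psi_y$ for all $y\in C$. Then \eqref{transfer} gives $F(y)=p_{\psi_y}(1)$ on $C$. By Lemma \ref{Lem_B}(iii), it follows that $\Lambda(\psi_y)\to\infty$ as $C\ni y\to\infty$.

If $c=\infty$, then \eqref{transfer} gives $p_{\psi_y}(u)=0$. So $\psi_y=\infty$ and $F(y)=0$ on $C$, which is false. If $c=0$, then \eqref{transfer} gives $p_{\psi_y}(u)\geq F(y_0)$ on $C$, which contradicts $\Lambda(\psi_y)\to\infty$. Hence $0<c<\infty$, and
\begin{equation}\label{two}
 F(y)=p_{\psi_y}(1),\qquad F(cy)=p_{\psi_y}(u),\qquad y\in C .
\end{equation}

Suppose that $F$ vanishes somewhere. By \eqref{two} and Lemma \ref{Lem_B}(ii), for $y\in C$ we have $F(y)=0$ exactly when $F(cy)=0$. Since $0<\sup\{y:F(y)>0\}<\infty$, this forces $c=1$. The sequences were arbitrary, so $a_{\lfloor un\rfloor}/a_n\to1$ for every $u>1$. By \eqref{transfer}, a cluster point $\psi$ of $(\psi_{n,y_0})$ then satisfies $p_\psi(u)=F(y_0)\in(0,\frac12)$ for all $u>1$. This contradicts parts (ii) and (iii) of Lemma \ref{Lem_B}.

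Therefore $R:=-\ln F$ is finite, nondecreasing and right-continuous. By \eqref{two} and Lemma \ref{Lem_B}(iii), we have $R(y)\sim\Lambda(\psi_y)$ and $R(cy)\sim u\Lambda(\psi_y)$ as $C\ni y\to\infty$. By right-continuity,
\[
 \lim_{y\to\infty}\frac{R(cy)}{R(y)}=u .
\]
It follows that $c>1$ and $l^{-1}\ln R(c^l)\to\ln u$ as $\NN\ni l\to\infty$. Since $R$ is monotone,
\[
 \lim_{y\to\infty}\frac{\ln R(y)}{\ln y}=\frac{\ln u}{\ln c}\in(0,\infty).
\]
The left side depends only on the law of $Z$. Denoting it by $1/\beta$, we obtain $c=u^\beta$. Thus $a_{m_k}/a_{n_k}\to u^\beta$ whenever $n_k\to\infty$ and $m_k/n_k\to u>1$. For $u\leq1$, compare both $a_{m_k}$ and $a_{n_k}$ with $a_{2n_k}$. So $(a_n)$ is regularly varying with index $\beta$.

\emph{Step 2: convergence of the exponents.}
Let $y>0$ and let $\psi$ be a cluster point of $(\psi_{n,y})$. By \eqref{transfer} and Step 1,
\[
 p_\psi(u)=F(u^\beta y)
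\]
whenever $F$ is continuous at $u^\beta y$, and hence for all $u>0$ by right-continuity. By Lemma \ref{Lem_B}(iv) there is only one cluster point, so $(\psi_{n,y})$ converges. Let $\psi_+$ be the limit for $y=1$. Then $F(y)=p_{\psi_+}(y^{1/\beta})$, and by \eqref{scaling} the limit for general $y$ is $T_{y^{1/\beta}}\psi_+$. The same argument applies to the left tail and yields $\psi_-$. Neither of $\psi_\pm$ is $0$, because the tails of $Z$ tend to $0$. Moreover $\psi_+\neq\infty$, because $F(y_0)>0$.

\emph{Step 3: admissibility.}
Let $(d,\nu)$ be the pair of $\psi_+$, let $u>1$, and put $m:=\lfloor un\rfloor$. For large $n$ we have $a_m\geq a_n$, so
\[
 \frac n\lambda\Big(\varphi_{1/a_n}\Big(\frac\lambda{\sigma_n}\Big)-\varphi_{1/a_m}\Big(\frac\lambda{\sigma_n}\Big)\Big)
 =\int_0^\infty\ee^{-\lambda x}\,n\PP\Big(Y_1\Big(\frac1{a_m}\Big)\leq x\sigma_n<Y_1\Big(\frac1{a_n}\Big)\Big)\dd x
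\]
is the Laplace transform of a nonnegative measure. By \eqref{Gfacts} and locally uniform convergence,
\[
 n\varphi_{1/a_m}(\lambda/\sigma_n)=\frac nm\,\psi_{m,1}(\lambda\sigma_m/\sigma_n)\to T_{1/u}\psi_+(\lambda).
\]
By the continuity theorem for Laplace transforms \cite[Section XIII.1]{Fel}, $(\psi_+(\lambda)-T_{1/u}\psi_+(\lambda))/\lambda$ is the transform of a nonnegative measure on $[0,\infty)$. By uniqueness of Laplace transforms, this measure has the density $\nu(x)-u^{-1}\nu(x/\sqrt u)$ on $(0,\infty)$. The density is right-continuous, so it is nonnegative everywhere. As $u>1$ was arbitrary, $x^2\nu(x)$ is nondecreasing. The same holds for $\psi_-$ if it is finite.

This proves (a). In view of Remark \ref{Rem_ident}, it also proves the necessity and the last statement in (b).

\emph{Step 4: sufficiency in (b).}
Let $u>0$. Applying \eqref{transfer} to the sample sizes $\lfloor n/u\rfloor$ and $n$, we get
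\[
 \PP\Big(\pm a_n(\mu_n-t_0)>\frac{a_n}{a_{\lfloor n/u\rfloor}}\Big)\to p_{\psi_\pm}(u),
 \qquad\text{where }\ \frac{a_n}{a_{\lfloor n/u\rfloor}}\to u^\beta .
\]
Given $y>0$, let $u^\beta$ approach $y$ from below and from above. The continuity of $p_{\psi_\pm}$ gives $\PP(\pm a_n(\mu_n-t_0)>y)\to p_{\psi_\pm}(y^{1/\beta})$.

\emph{Step 5: proof of (c).}
Convergence to $\cT(c_+,c_-)$ means that $\pi_n(y/a_n)\to\frac12$ for $y\in(-c_-,c_+)\setminus\{0\}$ and $\pi_n(y/a_n)\to0$ for $y\notin[-c_-,c_+]$. By \eqref{uniform}, we may replace $\pi_n(y/a_n)$ by $p_{\psi_{n,y}}(1)$. By parts (i) and (ii) of Lemma \ref{Lem_B}, the two limits are equivalent to $\psi_{n,y}\to0$ and $\psi_{n,y}\to\infty$, respectively. By \eqref{concave}, these need only be checked at $\lambda=1$.
\proofend

The next remark shows that $(a_n)$ can be read off from $D$ and the law of $\xi_1$, and that other centerings produce no new laws.

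\begin{Rem}\label{Rem_norming}
(i). Under (G), the law of large numbers gives $\sigma_n=o(n)$. So $n\varphi_s(1/\sigma_n)\to\infty$ for fixed $s\neq0$, by \eqref{concave}. For large $n$ there are therefore unique $s_n^\pm>0$ with $n\varphi_{\pm s_n^\pm}(1/\sigma_n)=1$.

For $\psi\in\cB\setminus\{0\}$, concavity shows that $u\mapsto T_u\psi(1)$ increases strictly from $0$ to $\infty$. Hence, in both cases (b) and (c), the sequences $a_ns_n^\pm$ have finite limits which are not both $0$. Consequently, if any normalization gives a nondegenerate limit, then $a_n=1/\max(s_n^+,s_n^-)$ does.

\noindent(ii). Assume (G), and let $a_n(\mu_n-b_n)\distr Z$ with real $b_n$ and nondegenerate $Z$. We show that the law of $Z$ is a translate of a law in (a). By \eqref{switch}, $\PP(\mu_n>t_0)$ and $\PP(\mu_n<t_0)$ tend to $\frac12$. So $a_n(t_0-b_n)$ is bounded and its cluster points are medians of $Z$. If the median is unique, then (a) applies.

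Otherwise, pass to a subsequence along which $a_n(t_0-b_n)\to c$, and $\psi_{n,y}\to\psi_y$ for all $y$ in a countable dense set of nonzero continuity points of the law of $Z-c$. For each $u\in\NN$, \eqref{transfer} and Lemma \ref{Lem_B}(iii) show that $a_n(\mu_{un}-t_0)$ converges along this subsequence to some $Z_u$, with tails given by $p_{\psi_y}(u)$. By Lemma \ref{Lem_B}(ii), all the $Z_u$ have the same interval of medians, and it has positive length. By the convergence of types theorem, the law of $Z_u$ is the image of that of $Z_1=Z-c$ under an increasing affine map. This map preserves the interval, so it is the identity. Thus $p_{\psi_y}(u)=p_{\psi_y}(1)$ for all $u\in\NN$, which forces $\psi_y\in\{0,\infty\}$. So $Z-c$ has a law $\cT(c_+,c_-)$.
\proofend
\end{Rem}

We now relate the hypotheses of Theorem \ref{Thm_main} to earlier work.

\begin{Rem}
(i). Under the assumptions of Theorem \ref{Thm_Ferger}, we have $\EE(Y_1(\pm s_0)^2)<\infty$ for some $s_0>0$. Hence, for $x>0$ and large $n$,
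\[
 n\PP\big(Y_1(\pm1/a_n)>x\sigma\sqrt n\big)\leq n\PP\big(Y_1(\pm s_0)>x\sigma\sqrt n\big)\to0.
\]
By the continuity theorem, a finite limit $\psi_\pm$ then has $\nu=0$. Only the laws of Example \ref{Ex_laws}(i) remain, in agreement with that theorem.

\noindent(ii). Multiplying $D(x,t)$ by a positive continuous function of $t$ does not change $\mu_n$. Barczy and P\'ales \cite[Remark 4.2]{BarPal} observe that their remainder condition is not invariant under this operation. Condition (G) is invariant, and so are the criteria in (b) and (c), being equivalent to statements about $\mu_n$.

\noindent(iii). Condition (G) cannot be omitted from (a). Arithmetic means of symmetric stable variables with index in $(1,2)$ have a stable limit, whose polynomial tails are incompatible with \eqref{tails}.
\proofend
\end{Rem}

\section{Central limit theorem for deviation means}\label{sec_CLT}

We record the normal case of Theorem \ref{Thm_main}(b) in order to recover Theorem \ref{Thm_BP}. In this case the criterion becomes the classical condition for a weak law of large numbers for the increments $Y_i(s)$.

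\begin{Cor}\label{Cor_CLT}
Let $\EE(X_1)=0$, $\sigma^2:=\EE(X_1^2)\in(0,\infty)$ and $\kappa\in(0,\infty)$. The following are equivalent:
\begin{enumerate}[(i)]\itemsep=-2pt
\item $\sqrt n(\mu_n-t_0)\distr\cN(0,\sigma^2/\kappa^2)$;
\item $s^{-2}\varphi_s(\lambda|s|)\to\kappa\lambda$ as $s\to0$, for every $\lambda>0$;
\item $\EE\big(\min(Y_1(s),1/|s|)\big)\sim\kappa|s|$ and $\PP(Y_1(s)>1/|s|)=o(s^2)$ as $s\to0$.
\end{enumerate}
\end{Cor}

\noindent{\bf Proof.}
By Theorem \ref{Thm_main}(b) and Example \ref{Ex_laws}(i), statement (i) is equivalent to (ii) along $s=\pm n^{-1/2}$. This is equivalent to (ii) itself, since $\varphi_s(\lambda|s|)$ is monotone on each side of $0$.

Put $\nu_s(x):=s^{-2}\PP(Y_1(s)>x/|s|)$. Then (ii) says that $\int_0^\infty\ee^{-\lambda x}\nu_s(x)\,\dd x\to\kappa$ for all $\lambda>0$, and (iii) says that $\int_0^1\nu_s\to\kappa$ and $\nu_s(1)\to0$.

Under (ii), the continuity theorem gives $\int_0^K\nu_s\to\kappa$ for all $K>0$. Hence $\nu_s(1)\leq2\int_{1/2}^1\nu_s\to0$. Under (iii), for $0<\vare<1$ we have $\nu_s(\vare)\leq\vare^{-2}\nu_{s/\vare}(1)\to0$. Hence $\int_0^\vare\nu_s\to\kappa$ and $\int_\vare^\infty\ee^{-\lambda x}\nu_s(x)\,\dd x\to0$. Letting $\vare\downarrow0$ gives (ii).
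\proofend

\begin{Rem}
The assumptions of Theorem \ref{Thm_BP} imply (ii). Put $\Delta:=-\partial_2D(\xi_1,t_0)\geq0$. Then $s^{-2}\EE(1-\ee^{-\lambda s^2\Delta})\to\kappa\lambda$, and this quantity differs from $s^{-2}\varphi_s(\lambda|s|)$ by at most
\[
 \EE\Big(s^{-2}\min\big(1,\lambda s^2H(\xi_1)h(|s|)\big)\Big).
\]
The integrand tends to $0$. Since $\min(1,z)\leq z^q$ and $(2+\alpha)q=2$, it is bounded by a constant multiple of $H(\xi_1)^q$ for small $|s|$. So dominated convergence applies.
\proofend
\end{Rem}

\section{Law of the iterated logarithm for deviation means}\label{sec_LIL}

When $\sigma^2:=\EE(X_1^2)\in(0,\infty)$, the size of $\mu_n-t_0$ is governed by the function
\[
 J(s):=\sup_{\lambda>0}\Big(\varphi_s(\lambda)-\frac{\sigma^2\lambda^2}2\Big)=\Lambda\big(\varphi_s(\cdot/\sigma)\big),\qquad s\in\RR .
\]
On each side of $0$, it is nondecreasing in $|s|$. By Lemma \ref{Lem_B}, it vanishes only at $0$ and is continuous near $0$.

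\begin{Thm}\label{Thm_LIL}
Let $\EE(X_1)=0$ and $\sigma^2=\EE(X_1^2)\in(0,\infty)$.
\begin{enumerate}[(a)]\itemsep=-2pt
\item We have
\[
 \limsup_{n\to\infty}\frac{nJ(\max(\mu_n-t_0,0))}{\ln\ln n}\ase1,\qquad
 \limsup_{n\to\infty}\frac{nJ(\min(\mu_n-t_0,0))}{\ln\ln n}\ase1 .
\]
\item For every regularly varying sequence $c_n\to0$ and for both signs,
\[
 \limsup_{n\to\infty}\frac{\pm(\mu_n-t_0)}{c_n}\ase
 \inf\Big\{\gamma>0:\ \sum_{n=1}^\infty\frac1n\,\ee^{-nJ(\pm\gamma c_n)}<\infty\Big\},
\]
where $\inf\emptyset:=\infty$.
\end{enumerate}
\end{Thm}

In particular, \eqref{classicalLIL} holds if and only if, for $c_n=\sqrt{2n^{-1}\ln\ln n}$, $n\geq3$, both series converge for $\gamma>\sigma/\kappa$ and diverge for $\gamma<\sigma/\kappa$. We deduce the theorem from a test along geometric sample sizes.

\begin{Lem}\label{Lem_test}
Under the assumptions of Theorem \ref{Thm_LIL}, let $\theta>1$, $n_j:=\lfloor\theta^j\rfloor$, $0<s_j\to0$ and $h_j:=n_jJ(s_j)$.
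\begin{enumerate}[(i)]\itemsep=-2pt
\item If $\sum_j\ee^{-(1-\vare)h_j}<\infty$ for some $\vare\in(0,1)$, then almost surely
$\max_{n_j\leq n\leq n_{j+1}}(\mu_n-t_0)\leq s_j$ for all large $j$.
\item If $\sum_j\ee^{-(1+\vare)h_j}=\infty$ for some $\vare>0$, then almost surely $\mu_{n_j}-t_0>s_j$ for infinitely many $j$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
Dividing $D$ by $\sigma$ changes neither $\mu_n$ nor $J$, so let $\sigma=1$.

(i). The hypothesis implies $h_j\to\infty$. Put $\delta:=\vare/4$ and $x_j:=\delta\sqrt{n_jh_j}$. Let
\[
 X_i':=X_i\bone_{\{|X_i|\leq K\}}-\EE\big(X_1\bone_{\{|X_1|\leq K\}}\big),\qquad X_i'':=X_i-X_i',
\]
with $K$ so large that $\eta^2:=\var(X_1'')\leq\delta^2/(16\theta)$. Both variables are centered, $|X_i'|\leq2K$ and $\var(X_i')\leq1$. By \eqref{basic}, if $\mu_n-t_0>s_j$ for some $n\in[n_j,n_{j+1}]$, then one of the events
\begin{align*}
 E_j&:=\Big\{\sum_{i=1}^n\big(X_i'-Y_i(s_j)\big)>-x_j\ \text{ for some }n\geq n_j\Big\},\\
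 F_j&:=\Big\{\max_{n\leq n_{j+1}}\sum_{i=1}^nX_i''>x_j\Big\}
\end{align*}
occurs. We show that their probabilities are summable. All estimates are for large $j$.

Since $Y_1(s_j)$ is finite and positive, the supremum defining $J(s_j)$ is attained at some $\lambda_j>0$, and $\varphi_{s_j}'(\lambda_j)=\lambda_j$. Concavity gives $\varphi_{s_j}(\lambda_j)\geq\lambda_j^2$. Therefore
\[
 \lambda_j^2\leq2J(s_j),\qquad\varphi_{s_j}(\lambda_j)\leq2J(s_j),\qquad\lambda_j\to0 .
\]
It follows that
\begin{align*}
 \EE\big(\ee^{\lambda_j(X_1'-Y_1(s_j))}\big)
 &=\EE\big(\ee^{\lambda_jX_1'}\big)-\EE\big(\ee^{\lambda_jX_1'}(1-\ee^{-\lambda_jY_1(s_j)})\big)\\
 &\leq1+\tfrac12\lambda_j^2\ee^{2K\lambda_j}-\ee^{-2K\lambda_j}\varphi_{s_j}(\lambda_j)\\
 &\leq1-J(s_j)+3J(s_j)\big(\ee^{2K\lambda_j}-1\big)\leq\ee^{-(1-\vare/2)J(s_j)} .
\end{align*}
Thus $\exp(\lambda_j\sum_{i=1}^n(X_i'-Y_i(s_j)))$, $n\geq n_j$, is a nonnegative supermartingale. Its maximal inequality and the bound $\lambda_jx_j\leq\sqrt2\,\delta h_j$ give
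\[
 \PP(E_j)\leq\exp\big(\lambda_jx_j-(1-\vare/2)h_j\big)\leq\ee^{-(1-\vare)h_j}.
\]

To estimate $\PP(F_j)$ we may assume $\eta>0$. Put $m:=n_{j+1}\leq2\theta n_j$, and let $Z_i$ be the variable $X_i''\bone_{\{|X_i''|\leq\sqrt m\}}$ minus its expectation. This expectation is at most $\eta^2/\sqrt m$ in absolute value, and $\eta^2/2\leq\var(Z_i)\leq\eta^2$. We use the L\'evy--Kolmogorov inequality \cite[Section 2.1]{Pet}:
\[
 \PP\Big(\max_{n\leq m}\sum_{i=1}^nZ_i\geq x\Big)\leq2\PP\Big(\sum_{i=1}^mZ_i\geq x-\sqrt{2m\var(Z_1)}\Big).
\]
Since $x_j/\sqrt m\to\infty$, this inequality and the Berry--Esseen theorem yield
\begin{align*}
 \PP(F_j)&\leq m\PP(|X_1''|>\sqrt m)+2\PP\Big(\sum_{i=1}^mZ_i\geq\frac{x_j}2\Big)\\
 &\leq m\PP(|X_1''|>\sqrt m)+2\exp\Big(-\frac{x_j^2}{8m\eta^2}\Big)
   +\frac{C}{\sqrt m}\EE\big(|X_1''|^3\bone_{\{|X_1''|\leq\sqrt m\}}\big),
\end{align*}
where $C$ does not depend on $j$. By the choice of $K$, the middle term is at most $2\ee^{-h_j}$. The other two terms are summable in $j$, because $X_1''$ has finite variance and, by summation of geometric series,
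\[
 \sum_j\Big(n_j\bone_{\{\sqrt{n_j}<x\}}+\frac{x^3}{\sqrt{n_j}}\bone_{\{x\leq\sqrt{n_j}\}}\Big)\leq C_\theta x^2,\qquad x\geq0 .
\]
The Borel--Cantelli lemma completes the proof of (i).

(ii). Let $A_j:=\{\mu_{n_j}-t_0>s_j\}$. By the Hewitt--Savage zero-one law, it is enough to prove that $\PP(\limsup A_j)>0$. If $(h_j)$ has a bounded subsequence, this follows from Lemma \ref{Lem_lower}, since $\PP(\limsup A_j)\geq\limsup\PP(A_j)$. So assume that $h_j\to\infty$.

We first select well separated indices. Run through $\NN$ in an order along which $h_j$ is nondecreasing, and accept $j$ unless $|i-j|<h_j$ for some $i$ accepted earlier. Let $\cK$ be the set of accepted indices. Distinct $i,j\in\cK$ satisfy $|i-j|\geq\max(h_i,h_j)$. Moreover, for every $j\in\NN$ there is $i\in\cK$ with $h_j\geq\max(h_i,|i-j|)$. Hence
\[
 \infty=\sum_j\ee^{-(1+\vare)h_j}\leq\sum_{i\in\cK}\ee^{-(1+\vare/2)h_i}\sum_{l\in\ZZ}\ee^{-\vare|l|/2},
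\]
so the sum over $\cK$ diverges.

For large $j\in\cK$, let $j'$ be its predecessor in $\cK$, and put
\[
 B_j:=\Big\{\sum_{i=n_{j'}+1}^{n_j}\big(X_i-Y_i(s_j)\big)>0\Big\},\qquad
 C_j:=\Big\{\sum_{i=1}^{n_{j'}}\big(X_i-Y_i(s_j)\big)>0\Big\}.
\]
Then $B_j\cap C_j\subset A_j$. Since $j-j'\geq h_j$, we have $n_{j'}J(s_j)\leq2h_j\theta^{-h_j}\to0$. By Lemma \ref{Lem_lower}, there is $c>0$ such that
\[
 \PP(B_j)\geq c\,\ee^{-(1+\vare/2)h_j},\qquad\PP(C_j)\geq c
\]
for all large $j\in\cK$. The events $B_j$ are independent, so almost surely infinitely many of them occur. Further, $C_j$ is independent of $(B_i)_{i\geq j}$. Let all indices range over $\cK$, and let $k$ be large. Splitting according to the last $B_j$ that occurs, we get
\[
 \PP\Big(\bigcup_{k\leq j\leq l}A_j\Big)\geq\sum_{k\leq j\leq l}\PP(C_j)\PP\Big(B_j\setminus\bigcup_{j<i\leq l}B_i\Big)
 \geq c\,\PP\Big(\bigcup_{k\leq j\leq l}B_j\Big).
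\]
Letting $l\to\infty$ and then $k\to\infty$ gives $\PP(\limsup A_j)\geq c$.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_LIL}.}
By symmetry we only consider the positive side.

(a). Let $\theta>1$ and $c>0$. For large $j$, choose $s_j>0$ with $n_jJ(s_j)=c\ln j$. Then $s_j\to0$. Note that $\ln\ln n_j\sim\ln j$. If $c>1$, Lemma \ref{Lem_test}(i) shows that the upper limit in (a) is at most $\theta c$ almost surely. If $c<1$, Lemma \ref{Lem_test}(ii) shows that it is at least $c$. Now let $\theta$ and $c$ tend to $1$ along sequences.

(b). Fix $A>1$. By regular variation we can choose $\theta>1$ such that $c_m\leq Ac_n$ for all $m,n\in[n_{j-2},n_{j+2}]$ when $j$ is large. Note that $\sum_{n_j<m\leq n_{j+1}}1/m\to\ln\theta$.

Suppose that the series converges for $\gamma$, and put $s_j:=A\gamma\min_{n_j\leq n\leq n_{j+1}}c_n$. For large $j$ and $n_{j-2}<m\leq n_{j-1}$, we have $mJ(\gamma c_m)\leq\theta^{-1/2}h_j$. So $\sum_j\exp(-\theta^{-1/2}h_j)<\infty$. By Lemma \ref{Lem_test}(i), the upper limit is at most $A\gamma$ almost surely.

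Suppose that the series diverges for $\gamma$, and put $s_j:=\gamma c_{n_j}/A$. For large $j$ and $n_{j+1}<m\leq n_{j+2}$, we have $mJ(\gamma c_m)\geq\theta^{1/2}h_j$. So $\sum_j\exp(-\theta^{1/2}h_j)=\infty$. By Lemma \ref{Lem_test}(ii), the upper limit is at least $\gamma/A$ almost surely.

By (a), $\mu_n>t_0$ infinitely often almost surely, so the upper limit is nonnegative. Since the series is monotone in $\gamma$ and $A>1$ is arbitrary, (b) follows.
\proofend

Together, the two main theorems turn every nondegenerate weak limit into an almost sure statement.

\begin{Cor}\label{Cor_weak_strong}
Let $\EE(X_1)=0$ and $\EE(X_1^2)\in(0,\infty)$. If $a_n(\mu_n-t_0)$ has a nondegenerate limit law, then
\[
 \limsup_{n\to\infty}\big(\pm a_{\lfloor n/\ln\ln n\rfloor}(\mu_n-t_0)\big)\ase
 \begin{cases}
  \Lambda(\psi_\pm)^{-\beta}&\text{if the law is }\cG(\beta,\psi_+,\psi_-),\\
  c_\pm&\text{if the law is }\cT(c_+,c_-),
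 \end{cases}
\]
where $\infty^{-\beta}:=0$. In particular, $\sqrt n(\mu_n-t_0)\distr\cN(0,\sigma^2/\kappa^2)$ implies \eqref{classicalLIL}.
\end{Cor}

\noindent{\bf Proof.}
For $y>0$ we have $nJ(y/a_n)=\Lambda(\psi_{n,y})$ by \eqref{scaling}. By Theorem \ref{Thm_main} and the continuity of $\Lambda$, this converges to $\ell(y):=y^{1/\beta}\Lambda(\psi_+)$ in the first case. In the second case it converges to $\ell(y):=0$ for $y<c_+$ and to $\ell(y):=\infty$ for $y>c_+$.

With $k_n:=\lfloor n/\ln\ln n\rfloor$, it follows that $nJ(y/a_{k_n})/\ln\ln n\to\ell(y)$. By Theorem \ref{Thm_LIL}(a) and the monotonicity of $J$, the upper limit of $a_{k_n}(\mu_n-t_0)$ is almost surely nonnegative, at most $y$ if $\ell(y)>1$, and at least $y$ if $\ell(y)<1$. This gives the formula, the negative side being symmetric. In the normal case $\beta=\frac12$, $\psi_\pm(\lambda)=\kappa\lambda/\sigma$ and $\Lambda(\psi_\pm)=\kappa^2/(2\sigma^2)$.
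\proofend

\section{Examples for limit theorems}\label{sec_ex}

We first show that no law can be removed from the list in Theorem \ref{Thm_main}(a), even under assumptions (i) and (ii) of Theorem \ref{Thm_BP}.

\begin{claim}\label{Cla_real}
Let $\xi_1$ be uniformly distributed on $(-2,-1)\cup(1,2)$. For every law in Definition \ref{Def_laws}, there are a deviation $D$ on $\RR$, Borel measurable in its first variable, and a sequence $(a_n)$ such that $a_n\mu_n$ converges in distribution to this law. Moreover, $D(\xi_1,0)=\sign(\xi_1)$ and $\EE(|D(\xi_1,t)|^q)<\infty$ for all $t\in\RR$ and $0<q<2$.
\end{claim}

\noindent{\bf Proof.}
Let $w(t):=\ee^{-1/t^2}$ for $t\neq0$ and $w(0):=0$. Below we choose functions $V_\pm:(0,1)\times[0,\infty)\to[0,\infty)$ which are Borel measurable in the first variable, continuous and nondecreasing in the second, and satisfy $V_\pm(v,0)=0$. For $1<|x|<2$, put
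\[
 D(x,t):=\begin{cases}
  \sign(x)\big(1-w(t)/w(x)\big)&\text{if }xt\geq0,\\
  \sign(x)\big(1+w(t)+V_{\sign(t)}(|x|-1,|t|)\big)&\text{if }xt<0,
 \end{cases}
\]
and put $D(x,t):=x-t$ for all other $x$. Then $D$ is a deviation, and (G) holds with $t_0=0$ and $\sigma_n=\sqrt n$. The variable $U:=|\xi_1|-1$ is uniform on $(0,1)$ and independent of $\sign(\xi_1)$. Since $w(\xi_1)\geq1/\ee$,
\begin{equation}\label{phiV}
 \Big|\varphi_{\pm s}(\lambda)-\tfrac12\EE\big(1-\ee^{-\lambda V_\pm(U,s)}\big)\Big|\leq2\lambda w(s),\qquad s>0 .
\end{equation}
For both sequences $(a_n)$ used below, $\sqrt n\,w(y/a_n)\to0$ for every $y$. So the error in \eqref{phiV} does not affect the limit of $\psi_{n,y}$.

\emph{The law $\cT(c_+,c_-)$.} Take $a_n:=\frac12\ln(n+1)$. Let $V_\pm(v,s):=\ee^{-c_\pm/s}$ if $c_\pm>0$, and $V_\pm(v,s):=s$ if $c_\pm=0$. In the first case $V_\pm(v,y/a_n)=(n+1)^{-c_\pm/(2y)}$. In both cases $\psi_{n,\pm y}(1)$ tends to $0$ for $0<y<c_\pm$ and to $\infty$ for $y>c_\pm$. Now apply Theorem \ref{Thm_main}(c).

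\emph{The law $\cG(\beta,\psi_+,\psi_-)$.} Take $a_n:=n^\beta$. We treat each sign separately and omit it from the notation. By Theorem \ref{Thm_main}(b) and \eqref{phiV}, it suffices to achieve
\begin{equation}\label{goal}
 \frac n2\EE\Big(1-\ee^{-\lambda V(U,n^{-\beta})/\sqrt n}\Big)\to\psi(\lambda),\qquad\lambda>0 .
\end{equation}
If $\psi=\infty$, then $V(v,s):=s^{1/(4\beta)}$ does this.

Otherwise, let $(d,\nu)$ be the pair of $\psi$, and let $b(v):=v^{-1/2}\ln(\ee/v)$. The function $b$ is decreasing on $(0,1)$, the variable $b(U)$ has all moments of order less than $2$, and $z^2\PP(b(U)>z)\to\infty$ as $z\to\infty$. For $r>0$, put
\[
 Q(v,r):=\Leb\big\{z\in(0,b(v)):\ 2r\nu(z\sqrt r)>v\big\}.
\]
By admissibility, $r\nu(z\sqrt r)$ is nondecreasing in $r$. It tends to $0$ as $r\downarrow0$, because $x^2\nu(x)\leq x\int_0^x\nu$. So $Q(v,\cdot)$ is nondecreasing and bounded by $b(v)$, and $Q(v,0+)=0$. Also, $Q$ is nonincreasing in $v$. Therefore
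\[
 V(v,s):=2d\sqrt r+\int_0^1Q(v,r+zr^2)\,\dd z,\qquad r:=s^{1/\beta},\quad s>0,
\]
has the required properties. Continuity holds because the integral equals $r^{-2}\int_r^{r+r^2}Q(v,z)\,\dd z$. The bound $V(U,s)\leq2d\sqrt r+b(U)$ gives the assertion about moments.

Since $\nu$ is nonincreasing and right-continuous,
\[
 \PP(Q(U,r)>z)=\min\big(\PP(b(U)>z),\,2r\nu(z\sqrt r)\big),\qquad z>0.
\]
For $r_n=n^{-1}$, and also for $r_n=n^{-1}+n^{-2}$, this gives
\[
 \frac n2\EE\big(1-\ee^{-\lambda Q(U,r_n)/\sqrt n}\big)
 =\lambda\int_0^\infty\ee^{-\lambda x}\min\Big(\frac n2\PP\big(b(U)>x\sqrt n\big),\,nr_n\nu(x\sqrt{nr_n})\Big)\dd x .
\]
The minimum is at most $2\nu(x)$ and tends to $\nu(x)$, so the right side tends to $\psi(\lambda)-d\lambda$. The variable $V(U,n^{-\beta})-2d/\sqrt n$ lies between these two values of $Q(U,r_n)$. The term $2d/\sqrt n$ adds $\lim\frac n2(1-\ee^{-2d\lambda/n})=d\lambda$ to the limit. This proves \eqref{goal}.
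\proofend

\begin{Ex}
By Claim \ref{Cla_real} and Example \ref{Ex_laws}(ii), there is a deviation mean satisfying (i) and (ii) of Theorem \ref{Thm_BP} for which $n(\mu_n-t_0)$ converges to a Laplace distribution.

Taking instead $\beta=\frac12$ and $\psi_\pm\equiv\frac12$, we obtain $\sqrt n(\mu_n-t_0)\distr Z$ with $\PP(|Z|>y)=\ee^{-y^2/2}$. By Corollary \ref{Cor_weak_strong}, both upper limits in \eqref{classicalLIL} equal $1$. Thus the classical law of the iterated logarithm can hold although the limit law is not normal.
\proofend
\end{Ex}

Laws outside Smirnov's classes already arise from simple Bajraktarevi\'c means.

\begin{Ex}[A Bajraktarevi\'c mean]
Let $D(x,t):=x^{-2}(x|x|-t|t|)$ for $x\neq0$, let $D(0,t):=-t|t|$, and let $\xi_1$ be uniform on $(-1,1)$. Almost surely,
\[
 \mu_n|\mu_n|=\frac{\sum_{i=1}^n\sign(\xi_i)}{\sum_{i=1}^n\xi_i^{-2}} .
\]
Here $t_0=0$, $\sigma=1$ and $Y_1(s)=s^2\xi_1^{-2}$. The last variable is not integrable for $s\neq0$, so neither Theorem \ref{Thm_BP} nor Theorem \ref{Thm_Ferger} applies.

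Since $\PP(\xi_1^{-2}>z)=z^{-1/2}$ for $z\geq1$, we have $\varphi_s(\lambda)\sim|s|\sqrt{\pi\lambda}$ as $\lambda s^2\to0$. Theorem \ref{Thm_main}(b) gives
\[
 n^{3/4}\mu_n\distr\cG(\tfrac34,\psi,\psi),\qquad\psi(\lambda)=\sqrt{\pi\lambda}.
\]
The supremum defining $\Lambda(\psi)$ is attained at $(\pi/4)^{1/3}$ and equals $\frac32(\pi/4)^{2/3}$. By Corollary \ref{Cor_weak_strong},
\[
 \limsup_{n\to\infty}\Big(\pm\Big(\frac n{\ln\ln n}\Big)^{3/4}\mu_n\Big)\ase\frac2{\sqrt\pi}\Big(\frac23\Big)^{3/4}.
\]
\proofend
\end{Ex}

\appendix
\section{Appendix: Auxiliary results}

The first two results are quoted from the literature. Cram\'er's theorem holds in the following form without moment assumptions; see Cerf and Petit \cite{CerPet}.

\begin{Thm}[Cram\'er's theorem]\label{Thm_Cramer}
If $Z_1,Z_2,\ldots$ are i.i.d.\ real random variables, then
\[
 \lim_{m\to\infty}\frac1m\ln\PP(Z_1+\cdots+Z_m\geq0)=\inf_{\lambda\geq0}\ln\EE(\ee^{\lambda Z_1}).
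\]
\end{Thm}

The next formula can be found in Kyprianou \cite[Corollary 8.9]{Kyp}.

\begin{Thm}\label{Thm_potential}
Let $(Z_u)_{u\geq0}$ be a L\'evy process without positive jumps whose paths are not monotone. For $q>0$, let $\rho(q)$ be the positive root $\lambda$ of $\ln\EE(\ee^{\lambda Z_1})=q$. Then the measure $\int_0^\infty\ee^{-qu}\PP(Z_u\in\dd z)\,\dd u$ has the density $\rho'(q)\ee^{-\rho(q)z}$ on $(0,\infty)$. In particular,
\[
 \int_0^\infty\ee^{-qu}\PP(Z_u>0)\,\dd u=\frac{\rho'(q)}{\rho(q)} .
\]
\end{Thm}

We also use three standard consequences of (G), see \cite[Chapter XVII]{Fel}. For $z\in\RR$, $\vare>0$ and $u>0$,
\begin{equation}\label{Gfacts}
 n\EE\big(\ee^{\ii zX_1/\sigma_n}-1\big)\to-\frac{z^2}2,\qquad
 n\PP(|X_1|>\vare\sigma_n)\to0,\qquad
 \frac{\sigma_{\lfloor un\rfloor}}{\sigma_n}\to\sqrt u .
\end{equation}
The following lemma rests on the familiar asymptotic independence of the Gaussian part and the jump part of a triangular array.

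\begin{Lem}\label{Lem_approx}
Assume {\rm(G)}. Let $n_k\to\infty$, $m_k/n_k\to u\in(0,\infty)$ and $s_k\neq0$. If $n_k\varphi_{s_k}(\cdot/\sigma_{n_k})\to\psi\in\oB$, then $\pi_{m_k}(s_k)\to p_\psi(u)$. Consequently,
\begin{equation}\label{uniform}
 \sup_{s\neq0}\big|\pi_n(s)-p_{n\varphi_s(\cdot/\sigma_n)}(1)\big|\to0\qquad\text{as }n\to\infty .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
We may assume that $s_k>0$. Put
\[
 U_k:=\frac1{\sigma_{n_k}}\sum_{i=1}^{m_k}X_i,\qquad V_k:=\frac1{\sigma_{n_k}}\sum_{i=1}^{m_k}Y_i(s_k).
\]
Then $\pi_{m_k}(s_k)=\PP(U_k>V_k)$, and $U_k\distr W_u$ by \eqref{Gfacts}. If $\psi=\infty$, then $\EE(\ee^{-V_k})\leq\exp(-m_k\varphi_{s_k}(1/\sigma_{n_k}))\to0$. So $V_k\to\infty$ in probability, and $\pi_{m_k}(s_k)\to0$.

Let $\psi$ be finite. Fix $z\in\RR$ and $\lambda>0$, and put $\zeta_k:=\exp(\ii zX_1/\sigma_{n_k})$ and $\eta_k:=\exp(-\lambda Y_1(s_k)/\sigma_{n_k})$. We have
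\[
 \zeta_k\eta_k-1=(\zeta_k-1)-(1-\eta_k)-(\zeta_k-1)(1-\eta_k).
\]
For every $\vare>0$,
\[
 n_k\EE\big(|\zeta_k-1|(1-\eta_k)\big)\leq|z|\vare\,n_k\varphi_{s_k}(\lambda/\sigma_{n_k})+2n_k\PP(|X_1|>\vare\sigma_{n_k})\to|z|\vare\,\psi(\lambda).
\]
Hence $n_k\EE(\zeta_k\eta_k-1)\to-z^2/2-\psi(\lambda)$, and so
\[
 \EE\big(\ee^{\ii zU_k-\lambda V_k}\big)=\big(\EE(\zeta_k\eta_k)\big)^{m_k}\to\ee^{-uz^2/2-u\psi(\lambda)} .
\]
The pairs $(U_k,\ee^{-V_k})$ are tight in $\RR\times[0,1]$, and the functions $(x,v)\mapsto\ee^{\ii zx}v^l$, $z\in\RR$, $l=0,1,\ldots$, determine laws on this space. Thus $(U_k,V_k)\distr(W_u,L_u)$ in $\RR\times[0,\infty]$. Since $\PP(W_u=L_u)=0$, the first assertion follows.

If \eqref{uniform} failed along some $(n_k,s_k)$, compactness would give a subsequence along which $n_k\varphi_{s_k}(\cdot/\sigma_{n_k})$ converges to some $\psi$. Both terms in \eqref{uniform} would then tend to $p_\psi(1)$, a contradiction.
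\proofend

\begin{Lem}\label{Lem_lower}
Let $\EE(X_1)=0$ and $\EE(X_1^2)=1$. For every $\vare>0$ there are $c>0$, $n_0\in\NN$ and $s_0>0$ such that
\[
 \pi_n(s)\geq c\,\ee^{-(1+\vare)nJ(s)},\qquad n\geq n_0,\quad0<s<s_0 .
\]
\end{Lem}

\noindent{\bf Proof.}
Let $c:=\frac12c_{\vare/2}$, with $c_{\vare/2}$ from Lemma \ref{Lem_B}(iii), and choose $u\geq1$ with $c\geq\ee^{-\vare u/2}$. Since $n\varphi_s(\cdot/\sqrt n)=T_n\varphi_s$, relations \eqref{uniform} and \eqref{scaling} show that $\pi_n(s)-p_{\varphi_s}(n)\to0$ uniformly in $s$. By Lemma \ref{Lem_B}(iii), there is therefore $n_0$ such that
\begin{equation}\label{block}
 \pi_n(s)\geq c\,\ee^{-(1+\vare/2)nJ(s)}\qquad\text{whenever }n\geq n_0\text{ and }nJ(s)\leq4u .
\end{equation}
Choose $s_0>0$ with $J(s_0)\leq1/n_0$. For $0<s<s_0$, put $m:=\lceil u/J(s)\rceil$. Then $m\geq n_0$ and $u\leq mJ(s)\leq2u$. By \eqref{block} and the choice of $u$, we get $\pi_m(s)\geq\ee^{-(1+\vare)mJ(s)}$.

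Every $n\geq n_0$ can be written as $lm+r$ with integers $l\geq0$ and $n_0\leq r<2m$. By \eqref{basic}, independence and \eqref{block},
\[
 \pi_n(s)\geq\pi_m(s)^l\,\pi_r(s)\geq c\,\ee^{-(1+\vare)nJ(s)} .
\]
\proofend

\end{document}
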